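# A Short Proof of the Factor Two for Embedding a Weighted Directed Hypergraph on a Mixed Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the embedding of a weighted directed hypergraph, with minimum congestion, on a cycle whose links are undirected or bidirected. Li, Li, Li and Zhu gave a 2-approximation algorithm for this problem by LP-rounding. We obtain the same ratio, also against the LP optimum, by deleting one link, which is chosen undirected if possible, and routing on the remaining path. The algorithm takes linear time, and its proof is a single cut inequality. We also give a short direct proof for the original LP-based algorithm. Finally, for rational weights, we use the deleted link to obtain a polynomial time approximation scheme (PTAS) that allows any number of sinks.

**Keywords** Mixed cycle; Directed hypergraph embedding; Cut inequality; Approximation algorithm; PTAS

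## 1 Introduction

Multicast requests in a ring network and multiterminal nets in circuit design lead to the same problem. Each hyperedge of a hypergraph must be routed along a cycle, and the largest load on a link should be as small as possible.

For undirected cycles and unit weights, Gonzalez [5] gave two 2-approximation algorithms, and Deng and Li [4] gave a PTAS. Carpenter, Cosares, Ganley and Saniee [3] obtained the ratio 2 very simply, by routing all hyperedges so as to avoid one fixed link. For weighted hypergraph embedding in a cycle (WHEC), Lee and Ho [8] obtained the ratio 2, and Ho and Lee [6] improved it to $1.5+\varepsilon$. When every hyperedge has two vertices, WHEC is the ring loading problem [13], for which Khanna [7] found a PTAS.

For directed hyperedges of unit weight on a bidirected cycle, Li and Wang [12] gave a PTAS. It was extended in [11] to cycles whose links carry weights. Weighted requests with one sink are treated in [1, 2].

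Li, Li, Li and Zhu [10] introduced the common generalization, *weighted directed hypergraph embedding in a mixed cycle* (WDHEMC). Their main theorem gives a 2-approximation algorithm. It solves a linear program and rounds the solution, and the analysis uses two lemmas, a corollary and three cases. They also state a combinatorial algorithm of ratio 3, and a PTAS for hyperedges with one sink.

In this paper, we show that the ratio 2 needs neither a linear program nor any rounding. The idea of avoiding one link is that of [3], and bounding loads by two-link cuts is standard in ring loading [13]. Our contribution is to carry this over to mixed cycles: the cuts are taken with their directions, and the avoided link is undirected whenever possible. The resulting proof takes a few lines. As a supplement, we derive a PTAS for the general WDHEMC problem. This answers the question in [10] whether a ratio below 2 is possible. It also gives a PTAS for WHEC, a problem listed there as open, and we know of no earlier solution.

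Section 2 fixes the notation. Section 3 proves the ratio 2, for the new algorithm and then for the algorithm of [10]. Section 4 contains the PTAS, and Section 5 closes with some remarks.

## 2 Preliminaries

A *mixed cycle* has vertices $1,\dots,n$ in clockwise order and links $e_1,\dots,e_n$, where $e_i$ joins $i$ and $i+1$ (modulo $n$). Each link is either *undirected* or *bidirected*. In both cases, we call $e_i^+=(i,i+1)$ and $e_i^-=(i+1,i)$ its two *arcs*.

We are given directed hyperedges $h_j=(u_j,S_j)$, $j=1,\dots,m$. Each has a source $u_j$, a set $S_j$ of $k_j\ge1$ sinks different from $u_j$, and a weight $w_j>0$. List the vertices of $h_j$ clockwise as $i_0^j=u_j,i_1^j,\dots,i_{k_j}^j$, and put $i_{k_j+1}^j=u_j$. The *embeddings* of $h_j$ are the arc sets $P_0^j,\dots,P_{k_j}^j$. Here $P_k^j$ consists of the clockwise path from $u_j$ to $i_k^j$ and the counterclockwise path from $u_j$ to $i_{k+1}^j$, where a path from $u_j$ to itself is empty. Thus $P_k^j$ omits the segment from $i_k^j$ to $i_{k+1}^j$, uses every other link in one direction, and contains a directed path from $u_j$ to each sink.

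A *fractional solution* is a vector $x=(x_k^j)\ge0$ with $\sum_k x_k^j=1$ for every $j$. A hyperedge $h_j$ is *split* if at least two of the $x_k^j$ are positive. A *solution* has no split hyperedge, so it chooses one embedding for each hyperedge. The *load* of an arc $a$ is
$$c_x(a)=\sum_{j,k:\ a\in P_k^j}w_jx_k^j .$$
The *congestion* $B(x)$ is the least number $B$ such that
$$
\begin{aligned}
c_x(e_i^+)\le B,\quad c_x(e_i^-)&\le B &&\text{for every link } e_i,\\
c_x(e_i^+)+c_x(e_i^-)&\le B &&\text{for every undirected link } e_i .
\end{aligned}
$$
The WDHEMC problem asks for a solution of minimum congestion, and we denote this minimum by $OPT$. Minimizing over fractional solutions is the relaxed LP of [10], whose value we denote by $OPT_f$. Clearly $OPT_f\le OPT$.

Exactly one embedding of $h_j$ avoids the link $e_n$. We call it $Q_j$. It runs along the path $1,2,\dots,n$ from $u_j$ up to the largest vertex of $h_j$, and from $u_j$ down to the smallest. Let $q(a)$ be the load of the arc $a$ when every $h_j$ is embedded as $Q_j$.

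## 3 Two Algorithms of Ratio 2 for the WDHEMC Problem

**Lemma 1.** For every fractional solution $x$ and every $i<n$,
$$q(e_i^+)\le c_x(e_i^+)+c_x(e_n^-),\qquad q(e_i^-)\le c_x(e_i^-)+c_x(e_n^+).$$

**Proof.** If $e_i^+\in Q_j$, then $h_j$ has its source in $\{1,\dots,i\}$ and a sink outside this set. Only the arcs $e_i^+$ and $e_n^-$ leave the set, so every embedding of $h_j$ contains one of them. Hence $h_j$ contributes at least $w_j$ to $c_x(e_i^+)+c_x(e_n^-)$. Summing over these $j$ gives the first inequality. The second follows in the same way from the set $\{i+1,\dots,n\}$. □

***Cut*** *Algorithm*

Step 1 If the cycle has an undirected link, rotate the numbering so that $e_n$ is undirected.

Step 2 Embed every $h_j$ as $Q_j$.

**Theorem 1.** For every instance of the WDHEMC problem, the Cut algorithm produces a solution of congestion at most $2\,OPT_f\le2\,OPT$. Its running time is $O(n+\sum_jk_j)$, where each $Q_j$ is given by its two ends.

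**Proof.** Let $x$ be any fractional solution. The link $e_n$ is unused, and by Lemma 1 every other arc has load at most $2B(x)$. If $e_i$ is undirected and $i<n$, then $e_n$ is undirected too, and adding the two inequalities gives
$$q(e_i^+)+q(e_i^-)\le\big(c_x(e_i^+)+c_x(e_i^-)\big)+\big(c_x(e_n^+)+c_x(e_n^-)\big)\le2B(x).$$
So the congestion is at most $2B(x)$. The algorithm only scans the links and finds the smallest and largest vertex of each hyperedge, which gives the running time. □

This completes the proof of the 2-approximation. The bound is tight: two unit hyperedges with the same source and the same single sink have $OPT=1$, and the algorithm returns 2. Step 1 is also needed. Take $n=3$ with only $e_1$ undirected, and the unit hyperedges $(1,\{2\})$, $(1,\{3\})$ and $(3,\{1\})$. Then $OPT=1$, but avoiding $e_3$ puts load 3 on $e_1$.

Theorem 1 of [10] is stated for one particular algorithm, so we prove that statement as well. In our notation, the *LP-based algorithm* takes an optimal fractional solution $x$. It embeds $h_j$ as $P_k^j$, where $k$ is the least index with $\sum_{l>k}x_l^j\le1/2$. The proof below uses the same nesting of paths as [10], and is shorter because it treats $k$ as a median.

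**Theorem 2** ([10]). The LP-based algorithm produces a solution of congestion at most $2\,OPT_f\le2\,OPT$.

**Proof.** By the choice of $k$, both $\sum_{l\le k}x_l^j$ and $\sum_{l\ge k}x_l^j$ are at least $1/2$. A clockwise arc of $P_k^j$ lies in every $P_l^j$ with $l\ge k$, and a counterclockwise arc lies in every $P_l^j$ with $l\le k$. So $h_j$ already contributes at least $w_j/2$ to $c_x(a)$ for each $a\in P_k^j$. Hence rounding at most doubles the load of every arc. □

## 4 A PTAS for the General Version

This section is not needed for Theorems 1 and 2. We assume that the weights are rational, keep the numbering chosen by the Cut algorithm, and fix an integer $t\ge1$.

We enumerate the embeddings of heavy hyperedges, following Khanna [7] (see also [1, 2, 10]). We round the light ones by counting positive coordinates at a vertex of a polytope, as in Lenstra, Shmoys and Tardos [9]. The link between the two steps is that every embedding other than $Q_j$ uses $e_n$, so the total weight on such embeddings is small.

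**Lemma 2.** Let $x$ be a rational fractional solution whose split hyperedges have weight at most $W$. In polynomial time, we can find a solution of congestion at most $(1+2/t)B(x)+48tW$.

**Proof.** Write $B=B(x)$, and let $\|\cdot\|$ be the $\ell_1$-norm on $\mathbb R^2$. For an embedding $P$, let $\chi_P(i)\in\{0,1\}^2$ record whether $e_i^+\in P$ and whether $e_i^-\in P$. Put $d_k^j(i)=\chi_{P_k^j}(i)-\chi_{Q_j}(i)$. For a fractional solution $y$, define the linear functions
$$D_i(y)=\sum_{j,k}w_jy_k^j\,d_k^j(i)\quad(i\le n),\qquad \Delta_i(y)=\sum_{j,k}w_jy_k^j\,\|d_k^j(i+1)-d_k^j(i)\|\quad(i<n).$$
Then $D_i(y)=\big(c_y(e_i^+)-q(e_i^+),\ c_y(e_i^-)-q(e_i^-)\big)$, and the triangle inequality gives $\|D_{i+1}(y)-D_i(y)\|\le\Delta_i(y)$.

Each coordinate of $\chi_P(i)$ changes at most twice as $i$ runs from 1 to $n$. Hence $\sum_{i<n}\|d_k^j(i+1)-d_k^j(i)\|\le8$. This sum is zero if $P_k^j=Q_j$, and otherwise $P_k^j$ uses $e_n$. Therefore
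$$\sum_{i<n}\Delta_i(x)\le8\big(c_x(e_n^+)+c_x(e_n^-)\big)\le16B. \tag{1}$$

For an interval $I=\{f,\dots,g\}$, put $\Delta_I=\Delta_f+\dots+\Delta_{g-1}$. Partition $\{1,\dots,n\}$ from left to right into intervals $I$, each as long as possible subject to $\Delta_I(x)\le B/t$. Every interval except the last satisfies $\sum_{i\in I}\Delta_i(x)>B/t$. By (1), there are at most $16t$ intervals in all.

Consider the polytope of fractional solutions $y$ that agree with $x$ on the hyperedges not split in $x$, and that satisfy
$$D_f(y)=D_f(x),\qquad \Delta_I(y)=\Delta_I(x) \tag{2}$$
for every interval $I$ of the partition, with first element $f$. It contains $x$, so we can compute a vertex $y$ of it in polynomial time.

Suppose that $s$ hyperedges are split in $x$. Their variables are constrained only by nonnegativity, by the $s$ equations $\sum_ky_k^j=1$, and by the at most $48t$ scalar equations (2). So at most $s+48t$ of these variables are positive at the vertex $y$. Each of the $s$ hyperedges has a positive variable, and hence at most $48t$ hyperedges are split in $y$.

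For $i\in I$, the equations (2) give
$$\|D_i(y)-D_i(x)\|\le\|D_i(y)-D_f(y)\|+\|D_f(x)-D_i(x)\|\le\Delta_I(y)+\Delta_I(x)\le2B/t .$$
The left side equals $|c_y(e_i^+)-c_x(e_i^+)|+|c_y(e_i^-)-c_x(e_i^-)|$, so $B(y)\le(1+2/t)B$. Finally, embed each $h_j$ that is split in $y$ as $Q_j$. Each such change raises the congestion by at most $W$. □

Let $T$ be the congestion returned by the Cut algorithm, so that $OPT\le T\le2\,OPT$. Put $W=T/(48t^2)$. Call $h_j$ *heavy* if $w_j>W$, and *light* otherwise.

***Enumerate and Round*** *Algorithm*

Step 1 List all ways of embedding the heavy hyperedges in which at most $96t^2$ of them use $e_n$.

Step 2 For each of these, minimize the congestion over fractional embeddings of the light hyperedges by linear programming.

Step 3 Apply Lemma 2 to the best fractional solution $x$ found.

**Theorem 3.** Fix $\varepsilon>0$ and let $t=\lceil4/\varepsilon\rceil$. For every instance of the WDHEMC problem with rational weights, the Enumerate and Round algorithm produces a solution of congestion at most $(1+\varepsilon)OPT$ in polynomial time.

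**Proof.** Each $h_j$ has at most $n$ embeddings, and only $Q_j$ avoids $e_n$. So Step 1 lists at most $(mn+1)^{96t^2}$ choices, and the running time is polynomial.

In an optimal solution, the hyperedges using $e_n$ have total weight at most $2\,OPT\le2T$. At most $2T/W=96t^2$ of them are heavy, so Step 1 lists the optimal embedding of the heavy hyperedges. Hence $B(x)\le OPT$. Only light hyperedges are split in $x$, and Lemma 2 gives congestion at most
$$(1+2/t)\,OPT+T/t\le(1+4/t)\,OPT\le(1+\varepsilon)\,OPT.\qquad\square$$

**Corollary 1.** The WHEC problem with rational weights has a PTAS.

**Proof.** Make all links undirected, and choose any vertex of each hyperedge as its source. The embeddings of a hyperedge are then the paths obtained by omitting one segment between consecutive vertices of it, as in WHEC. Apply Theorem 3. □

## 5 Conclusion

The ratio 2 for the WDHEMC problem follows from the fact that only two arcs leave an interval of the cycle. It is attained in linear time by avoiding one link, undirected if possible. Measuring other solutions against this one also yields a PTAS, with no restriction on the number of sinks.

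The exponent in the running time of our PTAS is $O(1/\varepsilon^2)$. Can it be made independent of $\varepsilon$? Is there a linear-time algorithm of ratio below 2 on mixed cycles?
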